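# Quickest Detection of a Change in a Nonlinear Statistic: Curvature Sets the Price of Non-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest detection of a change in a statistic of independent observations is considered, with a known pre-change distribution. For the mean, Liang and Veeravalli showed that post-change non-stationarity does not affect the first-order minimax delay, and they asked about other statistics. The limits of their conclusion are found here for $C^3$ functions of finitely many bounded moments. The post-change distribution drifts with root-mean-square step at most $\delta$ in a scaled Hellinger distance. Performance is measured by the information rate, the limiting ratio of $|\ln\alpha|$ to the minimax delay as the false alarm rate $\alpha$ goes to zero. Under a regularity condition at the least favorable distributions, drift lowers this rate by $\frac32(G\delta)^{2/3}+o(\delta^{2/3})$ as $\delta\to0$, where $G$ is an explicit function of the principal curvatures of the post-change set. The limit of a small half-gap $\Delta$ is treated next, for statistics with a nonzero gradient and a positive principal curvature at the pre-change distribution. The delay formula for the mean carries over if and only if $\delta^2=o(\Delta)$. When $\delta^2/\Delta$ is fixed above an explicit constant, every test has worst-case delay at least $1/\alpha$.

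## I. Introduction

In quickest change detection (QCD), an observer must react promptly to a change in distribution while keeping the false alarm rate below $\alpha$. Often the only thing known about the change is that some statistic crosses a prescribed level.

Liang and Veeravalli [1] studied this problem for the mean. They showed that an exponentially tilted CuSum test is asymptotically minimax even if the post-change distribution varies with time, so that non-stationarity costs nothing to first order. For a small gap $2\Delta$ and pre-change variance $\sigma^2$, the delay is approximately
$$\frac{\sigma^2|\ln\alpha|}{2\Delta^2},\tag{1}$$
and it is attained by their Mean-Change Test (MCT). They left statistics other than the mean as an open direction. In this paper, we show how far these two conclusions extend.

The difficulty already appears for a decrease in variance. A sequence of distributions, each with a small variance, can imitate a large variance by letting its mean wander. We ask how much delay such wandering can force when its speed is limited.

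Earlier work on robust QCD gives conditions under which one least favorable model solves the problem [3]–[5]. Parametric non-stationary changes are treated in [6], and bounded means with a composite pre-change class in [7]. Sequential tests for elicitable and identifiable statistics, which do not include the variance, are developed in [8].

In hypothesis testing, the two extremes of our question are understood. The error exponent is governed by the uncertainty set itself for identically distributed data, and by its convex hull for arbitrarily varying data [9], [10]. The closest work on non-convex sets is that of Grünwald, Hao and Balsubramani [11], who obtain logarithmic regret terms for sets of mean vectors with identically distributed data. Cao et al. [12] use quadratic detectors for non-convex signal sets. To our knowledge, the dependence of the optimal rate on drift and curvature has not been determined before.

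Our contributions, for $C^3$ functions of finitely many bounded moments, are the following.

1. For a fixed gap, and under Assumption A below, we prove that every test loses at least $\frac32(G\delta)^{2/3}+o(\delta^{2/3})$ in information rate as $\delta\to0$. The constant $G$ is positive exactly when the post-change set bends non-convexly, to second order, at some least favorable distribution.
2. We construct tests that match this bound. The least favorable distribution need not be unique.
3. For statistics with a nonzero gradient and a positive principal curvature at the pre-change distribution, we show that (1) survives if and only if $\delta^2=o(\Delta)$. Drift of order $\sqrt\Delta$ can make a small change undetectable.

Several tools are borrowed. Gaussian priors and quadratic statistics on Sobolev ellipsoids come from Pinsker [13] and from Ingster and Suslina [14], and the exponent $2/3$ is the familiar one for functions with one derivative. We also use the variational bound on mutual information from [15].

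Section II reduces the problem to blocks of observations. Section III contains the main results, Section IV gives examples, and Section V concludes.

## II. Quickest Change Detection Under Bounded Drift

Let $X_1,X_2,\dots$ be independent, with $X_t\sim P_0$ for $t<\nu$ and $X_t\sim Q_t$ for $t\ge\nu$. The distribution $P_0$ is known. Fix a bounded measurable map $\phi$ into $\mathbb R^k$ with nonsingular covariance under $P_0$, and a $C^3$ function $g:\mathbb R^k\to\mathbb R$. The statistic and the post-change set are
$$T(Q)=g(\mathbb E^Q\phi),\qquad \mathcal P_1=\{Q:T(Q)\ge\eta\},\qquad \eta>T(P_0).$$

Let $\rho(Q,Q')=2\|\sqrt q-\sqrt{q'}\|_2$, where $q,q'$ are densities with respect to a common measure. With this scaling, $\rho$ agrees locally with the Fisher metric. Write $\rho_t=\rho(Q_t,Q_{t+1})$.

**Definition II.1.** The class $\mathcal D_\delta$ consists of the deterministic sequences $\boldsymbol Q=(Q_t)$ in $\mathcal P_1$ such that
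$$\sum_{t=s}^{s+m-1}\rho_t^2\le\delta^2m+1\qquad\text{for all }s,m\ge1.$$

The minimax delay under Lorden's criterion [2] is
$$W(\alpha,\delta)=\inf_{\tau:\,\mathbb E_\infty\tau\ge1/\alpha}\ \sup_{\boldsymbol Q\in\mathcal D_\delta}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\mathbb E_\nu^{\boldsymbol Q}\big[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big].$$
The *information rate* $I(\delta)$ denotes either the upper or the lower limit of $|\ln\alpha|/W(\alpha,\delta)$ as $\alpha\to0$. Every statement below holds for both. In particular, $\alpha$ always goes to zero before $\delta$ or $\Delta$ does.

We use two elementary inequalities. For bounded $y$, the Cauchy–Schwarz inequality gives
$$|\mathbb E^Qy-\mathbb E^{Q'}y|^2\le\tfrac12\big(\mathbb E^Qy^2+\mathbb E^{Q'}y^2\big)\rho^2(Q,Q').\tag{2}$$
If $dQ=(1+y)dP$ and $dQ'=(1+y')dP$ with $y,y'\ge-\epsilon>-1$, then
$$\rho^2(Q,Q')\le\frac{\mathbb E^P(y-y')^2}{1-\epsilon}.\tag{3}$$

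The next two lemmas turn statements about one block into bounds on $I(\delta)$. A *score* is a bounded function $f(X_1,\dots,X_n)$ with $\mathbb E_\infty e^f\le1$. A *random loop* is a random sequence $Q_0,\dots,Q_n$ in $\mathcal P_1$ whose endpoints both equal the same nonrandom distribution. Its *mixture* is $M=\mathbb E[Q_1\otimes\dots\otimes Q_n]$.

**Lemma II.1.** *Let $\beta\ge0$. Suppose that a score $f$ satisfies $\mathbb Ef\ge nr-\beta\sum_{t=1}^{n-1}\rho_t^2$ for all $Q_1,\dots,Q_n\in\mathcal P_1$. Then $I(\delta)\ge r-\beta\delta^2$.*

**Lemma II.2.** *Suppose that a random loop always satisfies $\sum_{t=0}^{n-1}\rho_t^2\le\delta^2n\le\frac12$. Then $I(\delta)\le D(M\|P_0^n)/n$.*

Both lemmas are proved in the appendix. Throughout, $C$ denotes a constant that depends only on the fixed data of the problem and may change from line to line.

## III. Detecting a Change in a Nonlinear Statistic

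### A. Least Favorable Distributions and Curvature

Let
$$\Lambda(\theta)=\ln\mathbb E^{P_0}e^{\theta\cdot\phi},\qquad J(x)=\sup_\theta\{\theta\cdot x-\Lambda(\theta)\}.$$
Each $x$ in the open set $\Omega=\nabla\Lambda(\mathbb R^k)$ is the mean of $\phi$ under a unique tilt $dP^x=e^{\theta(x)\cdot\phi-\Lambda(\theta(x))}dP_0$. Let $\Sigma(x)$ be the covariance of $\phi$ under $P^x$. On $\Omega$, the function $J$ is smooth, with $\nabla J=\theta$ and $\nabla^2J=\Sigma^{-1}$.

Put $I_*=\inf\{J(x):g(x)\ge\eta\}$, and let $\mathcal M$ be the set of minimizers.

**Assumption A.** $I_*<\infty$, $\mathcal M\subset\Omega$, and $\nabla g\ne0$ on $\mathcal M$.

Under this assumption, $\mathcal M$ is nonempty and compact, and $g=\eta$ on $\mathcal M$. The distributions $P^x$ with $x\in\mathcal M$ are least favorable, in that they attain $I_*=\min_{Q\in\mathcal P_1}D(Q\|P_0)>0$.

At any $x\in\Omega$ with $\nabla g(x)\neq0$, define
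$$Y=\Sigma^{-1/2}(\phi-x),\qquad b=\Sigma^{1/2}\nabla g,\qquad H=\Sigma^{1/2}\nabla^2g\,\Sigma^{1/2},$$
$$w=b/|b|^2,\qquad\lambda=\theta\cdot\Sigma^{1/2}w,\qquad K=\lambda\,\Pi H\Pi,$$
where $\Pi$ is the orthogonal projection onto $b^\perp$. Write $Y_t=Y(X_t)$. Locally uniformly in $x$,
$$\begin{aligned}g(x+\Sigma^{1/2}u)&=g(x)+b\cdot u+\tfrac12u^\top Hu+O(|u|^3),\\ J(x+\Sigma^{1/2}u)&=J(x)+\theta\cdot\Sigma^{1/2}u+\tfrac12|u|^2+O(|u|^3).\end{aligned}\tag{4}$$
On $\mathcal M$, the Lagrange condition reads $\Sigma^{1/2}\theta=\lambda b$ with $\lambda>0$.

Let $\kappa_i(x)$ be the eigenvalues of $K$, with orthonormal eigenvectors $e_i$. On $\mathcal M$, apart from a zero in the direction $b$, these are the principal curvatures of $\{g=\eta\}$ in the coordinates $u$, multiplied by $|\Sigma^{1/2}\theta|$. A positive value marks a direction in which $\{g\ge\eta\}$ is not convex. Lemma III.3 below shows that $\kappa_i\le1$ on $\mathcal M$.

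Set $h(\kappa)=0$ for $\kappa\le0$, and
$$h(\kappa)=\sqrt\kappa-\tfrac13\kappa^{3/2}-\sqrt{1-\kappa}\,\arcsin\sqrt\kappa,\qquad0<\kappa\le1.$$

**Theorem III.1.** *Under Assumption A, as $\delta\to0$,*
$$I(\delta)=I_*-\frac32(G\delta)^{2/3}+o(\delta^{2/3}),\qquad G=\frac1\pi\max_{x\in\mathcal M}\sum_ih(\kappa_i(x)).$$

The theorem combines Lemma III.2, which applies to every test, with Lemma III.4, which supplies the matching score. Both rest on the following identities.

Let $\psi(a)=-a-\ln(1-a)$ and $a(z)=(\kappa-z^2)^+$, where $\kappa\le1$. Direct integration, followed by integration by parts, gives
$$\frac12\int_0^\infty\psi(a(z))\,dz=\int_0^\infty\frac{z^2a(z)}{1-a(z)}\,dz=h(\kappa).\tag{5}$$
In particular, $h$ is positive and increasing on $(0,1]$.

For a finite array of numbers $a_{ij}\in(0,1)$ and a real array $Z$, define
$$\Gamma=\bigotimes\mathcal N\Big(0,\frac{a_{ij}}{1-a_{ij}}\Big),\qquad\Gamma_Z=\bigotimes\mathcal N(a_{ij}Z_{ij},a_{ij}).$$
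Completing the square gives
$$\ln\frac{d\Gamma_Z}{d\Gamma}(\xi)=\xi\cdot Z-\frac{|\xi|^2}2-F(Z),\qquad F(Z)=\frac12\sum\big[a_{ij}(Z_{ij}^2-1)-\psi(a_{ij})\big].\tag{6}$$
Finally, for blocks of length $n$, write $\omega_j=2\sin(\pi j/2n)$.

### B. Lower Bound on the Delay

**Lemma III.2.** *Under Assumption A, $I(\delta)\le I_*-\frac32(G\delta)^{2/3}+o(\delta^{2/3})$.*

*Proof.* Fix $x\in\mathcal M$ attaining $G$. If $G=0$, apply Lemma II.2 to the constant loop $P^x$. Otherwise, fix $\epsilon\in(0,1)$. We construct a loop that moves along the boundary $\{T=\eta\}$.

*The prior.* For $L>0$ and $j\ge1$, put $z_j=\pi j/L$ and $a_{ij}=(\kappa_i-z_j^2)^+$. Keep only the $O(L)$ pairs with $a_{ij}>0$. For these pairs, $a_{ij}<1$ and $e_i\perp b$.

Let $V(\xi)=\sum z_j^2\xi_{ij}^2$. Under $\Gamma$, each summand has mean at most one, because $1-a_{ij}\ge z_j^2$. Hence $V$ has variance $O(L)$. The first integrand in (5) is monotone and the second is bounded, so their Riemann sums converge. Thus both $\mathbb E^\Gamma V$ and $\frac12\sum\psi(a_{ij})$ equal $(G+o(1))L$ as $L\to\infty$.

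We can therefore fix $L$ so large that the bounded set $B=\{|V-GL|\le\epsilon GL\}$ satisfies
$$\Gamma(B)\ge\tfrac12,\qquad\tfrac12\sum\psi(a_{ij})-\ln2\ge(1-\epsilon)GL.\tag{7}$$
Draw $\xi$ from $\Gamma$ conditioned on $B$. From now on $n\to\infty$, and all error terms are uniform over $B$.

*The loop.* Let $s_j(t)=\sqrt{2/n}\sin(\pi jt/n)$ and $u_t=\sum\xi_{ij}s_j(t)e_i$ for $0\le t\le n$. Then $u_t=O(n^{-1/2})$ and $u_0=u_n=0$. The $s_j$ are orthonormal, and
$$\sum_{t=0}^{n-1}|u_{t+1}-u_t|^2=\sum\omega_j^2\xi_{ij}^2\le(L/n)^2V(\xi).$$

The implicit function theorem provides a $C^3$ function $\chi$ near the origin of $b^\perp$ such that
$$g\big(x+\Sigma^{1/2}(u+\chi(u)w)\big)=\eta,\qquad\lambda\chi(u)=-\tfrac12u^\top Ku+O(|u|^3).$$
Set $v_t=u_t+\chi(u_t)w$ and $dQ_t=(1+v_t\cdot Y)\,dP^x$. For large $n$, this is a probability measure with $\mathbb E^{Q_t}Y=v_t$. Hence $T(Q_t)=\eta$ and $Q_0=Q_n=P^x$.

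Since $\nabla\chi(0)=0$, inequality (3) gives $\sum\rho_t^2\le(1+2\epsilon)GL^3/n^2$ for large $n$. For small $\delta$, Lemma II.2 therefore applies with
$$n=\Big\lceil L\big((1+2\epsilon)G/\delta^2\big)^{1/3}\Big\rceil.$$

*The divergence.* We have $D(Q_t\|P_0)=D(Q_t\|P^x)+I_*+\lambda\chi(u_t)$ and $D(Q_t\|P^x)=\frac12|u_t|^2+O(|u_t|^3)$. Consequently,
$$D(M\|P_0^n)=nI_*+\tfrac12\mathbb E\sum(1-\kappa_i)\xi_{ij}^2-\mathrm{MI}+o(1),\tag{8}$$
where $\mathrm{MI}$ is the mutual information between $\xi$ and $(X_1,\dots,X_n)$.

Let $Z_{ij}=\sum_ts_j(t)\,e_i\cdot Y_t$. Given $\xi$, this has mean $\xi_{ij}$ and variance $1+o(1)$. Replacing the posterior of $\xi$ by $\Gamma_Z$ can only lower the expected log posterior density. Hence, by (6),
$$\mathrm{MI}\ge\mathbb E\ln\frac{d\Gamma_Z}{d\Gamma}(\xi)+\ln\Gamma(B)\ge\tfrac12\mathbb E\sum(1-a_{ij})\xi_{ij}^2+\tfrac12\sum\psi(a_{ij})-\ln2-o(1).$$
Substituting into (8), and using $\kappa_i-a_{ij}=z_j^2$ and (7), we obtain
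$$D(M\|P_0^n)\le nI_*-\tfrac12\mathbb EV-(1-\epsilon)GL+o(1)\le nI_*-\tfrac32(1-\epsilon)GL+o(1).$$
Divide by $n$, let $\delta\to0$, and then let $\epsilon\to0$. ∎

### C. A Matching Test

The test must handle every admissible path, including those far from the least favorable distributions. The following lemma, proved in the appendix, gives the geometric estimates needed for this.

**Lemma III.3.** *Under Assumption A, there are constants $C,R$ and a compact neighborhood $U\subset\Omega$ of $\mathcal M$, on which $\nabla g\ne0$ and $\lambda>0$, with the following properties. Write $d(x)=(\eta-g(x))^+$.*

1. *For $x\in U$, $J(x)\ge I_*-\lambda(x)d(x)-Cd(x)^2$.*
2. *For all small $\epsilon>0$, if $x\in U$, $d(x)\le\epsilon$ and $J(x)\le I_*+\epsilon$, then $\max_i\kappa_i(x)\le1+C\epsilon^{1/3}$.*
3. *For $x$ in the closed convex hull of the range of $\phi$, $\max_{|\theta|\le R}\{\theta\cdot x-\Lambda(\theta)\}\ge I_*-Cd(x)$.*

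**Lemma III.4.** *Suppose Assumption A holds. Fix $\epsilon>0$, and put $L=(\ln n)^2$ and $\mathcal E=(n/L)^2\sum_{t=1}^{n-1}\rho_t^2$. There are scores $f_n$ such that, as $n\to\infty$ and uniformly over $Q_1,\dots,Q_n\in\mathcal P_1$,*
$$\mathbb Ef_n\ge nI_*-(G+o(1))L-\tfrac12(1+\epsilon)\mathcal E.\tag{9}$$

*Proof.* Call a vector a *grid point* if its coordinates lie in $n^{-2}\mathbb Z$ and its norm is at most $n$. We use three families of scores.

*Family 1.* Divide the block into $O(L)$ consecutive segments of length at most $m=\lfloor c_0n/L\rfloor$, where $c_0$ is a small constant. Choose a grid point $\theta$ for each segment, and sum the terms $\theta\cdot\phi(X_t)-\Lambda(\theta)$ over the block. There are $e^{O(L\ln n)}$ such scores.

*Family 2.* Let $\Phi=(\phi,\phi\phi^\top)$, with cumulant generating function $\hat\Lambda$ under $P_0$. For each grid point $\vartheta$, take $\sum_t[\vartheta\cdot\Phi(X_t)-\hat\Lambda(\vartheta)]$. There are $n^{O(1)}$ such scores.

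*Family 3.* For each grid point $x\in U$, put $\hat\kappa_i=\min\{\kappa_i(x)^+,1\}$. For $1\le j<n$, put
$$a_{ij}=\big(\hat\kappa_i-(n\omega_j/L)^2\big)^+,\qquad c_j(t)=\sqrt{2/n}\cos\big(\pi j(t-\tfrac12)/n\big).$$
Since $\omega_j\ge2j/n$, only indices $j\le L$ can have $a_{ij}>0$. Define $\Gamma$ using the pairs with $a_{ij}>0$, and let $\xi(t)=\sum\xi_{ij}c_j(t)e_i$. With $\Lambda_x$ the cumulant generating function of $Y$ under $P^x$, take
$$f^x=\sum_t\ln\frac{dP^x}{dP_0}(X_t)+q,\qquad q=\ln\int\exp\Big(\sum_t\big[\xi(t)\cdot Y_t-\Lambda_x(\xi(t))\big]\Big)d\Gamma(\xi).$$
Here $\ln(dP^x/dP_0)$ means $\theta(x)\cdot\phi-\Lambda(\theta(x))$. The function $f^x$ is bounded, and $\mathbb E_\infty e^{f^x}=1$ by Fubini's theorem. There are $n^{O(1)}$ such scores.

Define $e^{f_n}$ by averaging $e^f$ within each family and then across the three families. Then $f_n$ is a score. Moreover, $f_n\ge f-O(L\ln n)$ for every $f$ in Family 1, and $f_n\ge f-o(L)$ for every $f$ in Families 2 and 3. Write $\mu_t=\mathbb E^{Q_t}\phi$.

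*Case 1: $\mathcal E\ge L^2$.* Let $\mu_S$ be the average of $\mu_t$ over a segment $S$. By (2), $|\mu_t-\mu_S|^2\le Cm\sum_S\rho_s^2$ for $t\in S$, where the sum runs over the steps inside $S$. Expanding $g$ at $\mu_S$ and averaging the inequalities $g(\mu_t)\ge\eta$ gives $d(\mu_S)\le Cm\sum_S\rho_s^2$.

By Lemma III.3(3), some member of Family 1 has mean at least
$$nI_*-Cm^2\sum\rho_t^2-o(1)\ge nI_*-\mathcal E/4-o(1),$$
provided $c_0$ is small enough. Since $L\ln n=o(\mathcal E)$, (9) follows.

*Case 2: some member of Family 2 has mean at least $nI_*$.* Then (9) is immediate.

*Case 3: neither condition holds.* For uniformity, it suffices to prove (9) along an arbitrary sequence of such paths with $n\to\infty$. Put $r=L^2/\sqrt n$. We proceed in three steps.

*Step 1: localization.* Let $\bar\Phi$ and $\bar\mu$ be the block averages of $\mathbb E^{Q_t}\Phi$ and $\mu_t$. Since $\mathcal E<L^2$, we have $\sum\rho_t\le r$. By (2), $\max_t|\mathbb E^{Q_t}\Phi-\bar\Phi|=O(r)$, and so $d(\bar\mu)=O(r^2)$.

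Let $\Phi_\infty$ be a limit point of $\bar\Phi$, with first component $x_\infty$. Then $g(x_\infty)\ge\eta$. Since Case 2 fails,
$$\vartheta\cdot\Phi_\infty-\hat\Lambda(\vartheta)\le I_*\qquad\text{for every }\vartheta.$$
It follows that $x_\infty\in\mathcal M$, and that $\vartheta=(\theta(x_\infty),0)$ maximizes the left side. Differentiating at this point gives $\Phi_\infty=\mathbb E^{P^{x_\infty}}\Phi$.

Now let $x$ be a grid point nearest to $\bar\mu$, and evaluate $Y,b,H,K$ at $x$. We have shown that
$$\operatorname{dist}(x,\mathcal M)\to0,\qquad\max_t\big\|\mathbb E^{Q_t}YY^\top-\mathrm{Id}\big\|\to0.\tag{10}$$
Rounding $(\theta(x),0)$ to the grid also shows that $J(x)\le I_*+O(n^{-2})$. By Lemma III.3(2), $\kappa_i^+-\hat\kappa_i=O(r^{2/3})$.

*Step 2: the linear part.* Put $u_t=\mathbb E^{Q_t}Y$ and $y_t=g(\mu_t)-\eta\ge0$, and let bars denote block averages. Then $u_t=O(r)$ and $\bar u=O(n^{-2})$. By (4),
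$$y_t=g(x)-\eta+b\cdot u_t+\tfrac12u_t^\top Hu_t+O(r^3).\tag{11}$$
Subtracting the average gives $b\cdot u_t=y_t-\bar y+O(r^2)$. Since $y_t\ge0$, the average of $|u_t-\Pi u_t|$ is at most $C(\bar y+r^2)$. Averaging (11) now yields
$$\eta-g(x)\le-\bar y+\frac1{2n}\sum_tu_t^\top\Pi H\Pi u_t+Cr(\bar y+r^2).$$
For large $n$, the terms in $\bar y$ have a nonpositive sum and can be dropped.

Let $\hat u_{ij}=\sum_tc_j(t)\,e_i\cdot u_t$ for $1\le j<n$. The $c_j$ and the normalized constant sequence form an orthonormal basis, and the constant component contributes only $n|\bar u|^2=o(1)$. Both $nr^3$ and $nr^{8/3}$ tend to zero. Hence Lemma III.3(1) gives
$$\mathbb E\sum_t\ln\frac{dP^x}{dP_0}(X_t)=nJ(x)+o(1)\ge nI_*-\frac12\sum_{i,j}\hat\kappa_i\hat u_{ij}^2-o(1).\tag{12}$$

*Step 3: the correction $q$.* Let $Z_{ij}=\sum_tc_j(t)\,e_i\cdot Y_t$ for the pairs with $a_{ij}>0$. Since $Y$ is bounded, so is the third derivative of $\Lambda_x$. Thus $\Lambda_x(v)\le\frac12|v|^2+C|v|^3$ for all $v$. By (6) and Jensen's inequality,
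$$q\ge F(Z)-C\int\sum_t|\xi(t)|^3\,d\Gamma_Z\ge F(Z)-C\sqrt{L/n}\,\big(|Z|^3+L^{3/2}\big).$$
The second inequality uses $\sum_t|\xi(t)|^2=|\xi|^2$ and $\max_t|\xi(t)|\le\sqrt{2kL/n}\,|\xi|$.

By Hoeffding's inequality, the variables $Z_{ij}-\hat u_{ij}$ are uniformly sub-Gaussian. Also $\sum\hat u_{ij}^2=O(L^4)$. Hence $\mathbb E|Z|^3=O(L^6)$, and the error term has mean $o(1)$. By (10), $\mathbb EZ_{ij}^2=\hat u_{ij}^2+1+o(1)$ uniformly in $i,j$.

For $j\le L$, we have $n\omega_j/L=(1+o(1))\pi j/L$ uniformly. Comparing the sum with the first integral in (5), and using (10) and the continuity of $h$, gives $\frac12\sum\psi(a_{ij})\le(G+o(1))L$. Therefore
$$\mathbb Eq\ge\frac12\sum_{i,j}a_{ij}\hat u_{ij}^2-(G+o(1))L.\tag{13}$$

Finally, (2) and (10) give $|u_{t+1}-u_t|^2\le(1+\epsilon)\rho_t^2$ for large $n$. The cosine basis diagonalizes the sum of squared increments, so
$$\tfrac12(1+\epsilon)\mathcal E\ge\frac12\sum_{i,j}(n\omega_j/L)^2\hat u_{ij}^2.\tag{14}$$
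Add (12), (13) and (14). Since $a_{ij}+(n\omega_j/L)^2\ge\hat\kappa_i$, the terms in $\hat u_{ij}^2$ have a nonnegative sum. This proves (9) for $f^x$, and hence for $f_n$. ∎

*Proof of Theorem III.1.* Fix $c>0$, and choose $n$ so that $n/(\ln n)^2\sim c\delta^{-2/3}$. Lemmas II.1 and III.4 give
$$I(\delta)\ge I_*-\Big(\frac Gc+\frac{(1+\epsilon)c^2}2+o(1)\Big)\delta^{2/3}.$$
The infimum of $G/c+(1+\epsilon)c^2/2$ over $c,\epsilon>0$ is $\frac32G^{2/3}$. Lemma III.2 gives the opposite inequality. ∎

*Remark.* Suppose that $\mathcal D_\delta$ is replaced by the smaller class in which $\rho_t\le\delta$ for every $t$. If $G>0$, the loss still has exact order $\delta^{2/3}$. Indeed, the loops of Lemma III.2 satisfy $\rho_t\le Cn^{-3/2}$ for fixed $L$, so they are admissible with $n=\lceil(C/\delta)^{2/3}\rceil$.

### D. The Limit of Small $\Delta$

Now let $\eta=T(P_0)+2\Delta$ with $\Delta\to0$. Evaluate $Y,b,H,w$ at $\mathbb E^{P_0}\phi$, and put
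$$\sigma^2=|b|^2,\qquad\gamma=\max\{v^\top Hv:|v|=1,\ v\perp b\},\qquad\mathrm{eff}=\frac{\sigma^2I(\delta)}{2\Delta^2}.$$
Here $\sigma^2$ is the variance of the influence function of $T$. For the mean, it is the pre-change variance. Formula (1) corresponds to $\mathrm{eff}\to1$.

**Theorem III.5.** *Suppose $k\ge2$, $\sigma>0$ and $\gamma>0$. There are positive constants $c_1,C_1$, depending only on $P_0,\phi,g$, for which the following hold.*

1. *If $\delta^2=c\Delta$ with $c\in(0,1]$ fixed, then*
$$1-C_1c^{1/3}\le\liminf_{\Delta\to0}\mathrm{eff}\le\limsup_{\Delta\to0}\mathrm{eff}\le1-c_1c^{1/3}.$$
2. *For any choice of $\delta=\delta(\Delta)$, $\mathrm{eff}\to1$ if and only if $\delta^2/\Delta\to0$.*
3. *If $\delta^2=c\Delta$ with $c>16/\gamma$ fixed, then for all small $\Delta$, $W(\alpha,\delta)\ge1/\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* Write $d=2\Delta$. In each construction, $n$ stays fixed as $d\to0$.

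*The test.* There is a constant $B\geq0$ such that $T(Q)\le T(P_0)+b\cdot u+B|u|^2$ for all $Q$, where $u=\mathbb E^QY$. For $n\ge2$, we add a quadratic term to the linear statistic of the MCT:
$$S=\sum_tb\cdot Y_t+\frac B{n-1}\sum_{s\ne t}Y_s\cdot Y_t.$$
With $u_t=\mathbb E^{Q_t}Y$, we have
$$\sum_{s\ne t}u_s\cdot u_t=(n-1)\sum_t|u_t|^2-\sum_{s<t}|u_s-u_t|^2.$$
Together with (2), this gives $\mathbb ES\ge nd-Cn^2\sum\rho_t^2$ on every path in $\mathcal P_1$.

Under $P_0$, the statistic $S$ has mean zero and variance at most $n\sigma^2+4kB^2$. Apply Lemma II.1 to the score $(d/\sigma^2)S-\ln\mathbb E_\infty e^{(d/\sigma^2)S}$. A second-order expansion of the logarithm gives
$$\mathrm{eff}\ge1-C/n-Cn^2c-o(1).$$
Taking $n=\lceil2c^{-1/3}\rceil$ proves the first inequality in part 1.

*The converse.* Let $v$ attain $\gamma$. Fix $A>0$ and $n\ge2$, put $p_t=\sin(\pi t/n)$, and let $\zeta$ be a fair random sign. Define
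$$y_t=d\big(1-\tfrac12\gamma Ap_t^2\big)+d^{5/4},\qquad dQ_t=\Big(1+\big(\zeta\sqrt{Ad}\,p_tv+y_tw\big)\cdot Y\Big)dP_0.$$
By (4), $T(Q_t)=\eta+d^{5/4}+O(d^{3/2})$, so this is a random loop for small $d$. By (3), $\sum\rho_t^2\le5Ad/n$ for small $d$. Thus Lemma II.2 applies whenever $10A\le cn^2$.

Odd powers of $\zeta$ vanish in the mixture. Uniformly in the observations,
$$\frac{dM}{dP_0^n}=1+\sum_ty_t\,w\cdot Y_t+Ad\sum_{s<t}p_sp_t(v\cdot Y_s)(v\cdot Y_t)+O(d^2).$$
The displayed terms are orthogonal under $P_0^n$, so
$$D(M\|P_0^n)=\frac1{2\sigma^2}\sum_ty_t^2+\frac{A^2d^2}2\sum_{s<t}p_s^2p_t^2+o(d^2).$$
Since $\sum p_t^2=n/2$, it follows that
$$\mathrm{eff}\le1-\tfrac12\gamma A+C_2A^2n+o(1),\tag{15}$$
where $C_2>0$ does not depend on $A$ or $n$. Choose $A=\gamma/(4C_2n)$ and $n=\lceil C_3c^{-1/3}\rceil$, with $C_3\ge2$ large enough that $10A\le cn^2$. The right side of (15) becomes $1-\gamma^2/(16C_2n)+o(1)$. This completes part 1.

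*Part 2.* With $A=0$ the loop is constant, and the same calculation gives $\limsup\mathrm{eff}\le1$ for $\delta=0$. Since $I(\delta)$ is nonincreasing in $\delta$, part 2 now follows from part 1.

*Part 3.* Let $dQ^\pm=(1\pm a\,v\cdot Y)dP_0$, where $a^2=4\Delta(1+\epsilon)/\gamma$ and $\epsilon>0$ satisfies $16(1+\epsilon)/\gamma<c$. For small $\Delta$, (4) shows that $Q^\pm\in\mathcal P_1$, and (3) gives $\rho^2(Q^+,Q^-)\le4a^2(1+o(1))\le\delta^2$. Hence every sequence with values in $\{Q^+,Q^-\}$ belongs to $\mathcal D_\delta$.

If the signs are independent and fair, the observations are i.i.d. with law $P_0$. The average of $\mathbb E_1^{\boldsymbol Q}\tau$ over the signs is therefore $\mathbb E_\infty\tau\ge1/\alpha$. ∎

## IV. Examples and Discussion

*Convex post-change sets.* Suppose that $\{g\ge\eta\}$ is convex and Assumption A holds. For $x\in\mathcal M$, first-order optimality shows that $\theta(x)\cdot\phi-\Lambda(\theta(x))$ has mean at least $I_*$ throughout $\mathcal P_1$. Hence $I(\delta)=I_*$ for all $\delta$. This is the mechanism used in [1], and it also covers an increase in variance.

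*A decrease in variance.* For observations in a bounded interval, take $\phi(y)=(y,y^2)$ and $g(x)=x_1^2-x_2$. The Hessian of $g$ is positive on the tangent line of every level curve. Hence $\gamma>0$, and $G>0$ whenever Assumption A holds. Drift is therefore free when the variance rises and costly when it falls.

If $P_0$ is symmetric with variance $\sigma_0^2$, then $\gamma=2\sigma_0^2$. A small decrease of $2\Delta$ is then undetectable, in the sense of Theorem III.5(3), when $\delta^2=c\Delta$ with $c>8/\sigma_0^2$.

*A decrease in entropy.* Let $P_0$ be uniform on $k+1$ symbols, and let $\phi$ list the indicators of $k$ of them. Take $T(Q)=D(Q\|P_0)$, the entropy deficit, with $0<\eta<\ln(1+1/k)$. The set $\{T\le\eta\}$ avoids the boundary of the simplex, so $g$ can be smoothed near that boundary without changing $\mathcal P_1$.

Every point of $\{g=\eta\}$ is least favorable, and $K=\Pi$ there. Since $h(1)=2/3$, Theorem III.1 gives
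$$I(\delta)=\eta-\Big(\frac32\Big)^{1/3}\Big(\frac{(k-1)\delta}\pi\Big)^{2/3}+o(\delta^{2/3}).$$
Because $\kappa_i\le1$ on $\mathcal M$ and $K$ has rank at most $k-1$, no statistic of $k$ moments satisfying Assumption A has a larger leading coefficient of loss.

## V. Conclusion

We showed that the robustness of mean-change detection to non-stationarity depends on the shape of the post-change set. For $C^3$ functions of finitely many bounded moments satisfying Assumption A, positive curvature at a least favorable distribution makes every positive drift rate costly. We found the leading term of this cost for slow drift. For small changes in a statistic with a nonzero gradient and a positive principal curvature, the critical drift has order $\sqrt\Delta$.

The score of Lemma III.4 was designed to establish optimality, and a simpler one would be useful in practice. The exact efficiency at $\delta^2=c\Delta$ remains open, as do the cases of unbounded features and an unknown pre-change distribution.

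## References

[1] Y. Liang and V. V. Veeravalli, "Non-parametric quickest mean change detection," arXiv:2108.11348, 2021.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] J. Unnikrishnan, V. V. Veeravalli, and S. Meyn, "Minimax robust quickest change detection," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] T. L. Molloy and J. J. Ford, "Misspecified and asymptotically minimax robust quickest change detection," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[5] Y. Hou, Y. Oleyaeimotlagh, R. Mishra, H. Bidkhori, and T. Banerjee, "Robust quickest change detection in non-stationary processes," arXiv:2310.09673, 2023.

[6] Y. Liang, A. G. Tartakovsky, and V. V. Veeravalli, "Quickest change detection with non-stationary post-change observations," arXiv:2110.01581, 2021.

[7] A. Ram and A. Ramdas, "Asymptotically optimal sequential change detection for bounded means," arXiv:2602.05272, 2026.

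[8] P. Casgrain, M. Larsson, and J. Ziegel, "Sequential testing for elicitable functionals via supermartingales," arXiv:2204.05680, 2022.

[9] F.-W. Fu and S.-Y. Shen, "Hypothesis testing for arbitrarily varying source," *Acta Math. Sinica*, vol. 12, 1996.

[10] L. Lami, "A doubly composite Chernoff–Stein lemma and its applications," arXiv:2510.06342, 2025.

[11] P. Grünwald, Y. Hao, and A. Balsubramani, "Growth-optimal e-variables and an extension to the multivariate Csiszár–Sanov–Chernoff theorem," arXiv:2412.17554, 2024.

[12] Y. Cao, V. Guigues, A. Juditsky, A. Nemirovski, and Y. Xie, "Change detection via affine and quadratic detectors," arXiv:1608.00524, 2016.

[13] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

[14] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

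[15] D. Barber and F. Agakov, "The IM algorithm: A variational approach to information maximization," in *Adv. Neural Inf. Process. Syst.*, 2003.

## Appendix

**Proof of Lemma II.1.** We may assume that $r'=r-\beta\delta^2>0$. Evaluate $f$ on consecutive blocks of length $n$, and run a CuSum test on these values with threshold $|\ln\alpha|$. Under $P_0$, Ville's inequality shows that their partial sums ever reach the threshold with probability at most $\alpha$. The CuSum test repeats this one-sided test from every block, so its mean run length is at least $1/\alpha$ [2, Theorem 2].

Now consider the blocks that start at or after $\nu$. Their scores are independent of each other and of the pre-change data. By Definition II.1, the first $j$ of their means sum to at least $jnr'-\beta$. Let $N$ be the first index at which the sum of these scores reaches $|\ln\alpha|$. Optional stopping gives
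$$nr'\,\mathbb E[N\wedge j]-\beta\le|\ln\alpha|+\|f\|_\infty.$$
The delay is at most $n(N+1)$. Letting $j\to\infty$ gives
$$W(\alpha,\delta)\le n+\frac{|\ln\alpha|+\|f\|_\infty+\beta}{r'}.\qquad∎$$

**Proof of Lemma II.2.** Concatenate independent copies of the loop. Any $m$ consecutive steps meet at most $m/n+2$ loops, so every realization belongs to $\mathcal D_\delta$.

Let $\tau$ satisfy the false alarm constraint and have worst-case delay $W$. Then $\tau'=\lceil\tau/n\rceil$ is a stopping time for the sequence of blocks, with $\mathbb E_\infty\tau'\ge1/(n\alpha)$. Place the change at the start of a block and average over the loops. By Fubini's theorem, $\tau'$ has Lorden delay at most $W/n+1$ for a change from i.i.d. $P_0^n$ blocks to i.i.d. $M$ blocks.

Lorden's bound [2, Theorem 3] states that, with mean run length at least $\ell$ and divergence $0<D<\infty$, this delay is at least $(1-o(1))\ln\ell/D$ as $\ell\to\infty$. Taking $\ell=1/(n\alpha)$ and $D=D(M\|P_0^n)$ proves the claim. If $D=0$, the delay is at least $\ell$, and if $D=\infty$ there is nothing to prove. ∎

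**Proof of Lemma III.3.** Choose $U$ so small that $\nabla g\neq0$, $\lambda>0$, the expansions (4) are uniform, and $d$ is small on $U$.

*Part 1.* By (4), the point $x+\Sigma^{1/2}(d+C'd^2)w$ satisfies $g\ge\eta$ for a suitable constant $C'$. The value of $J$ there is thus at least $I_*$. By (4), it is also at most $J(x)+\lambda d+Cd^2$.

*Part 2.* Let $v\perp b$ be a unit vector and $s=\epsilon^{1/3}$. Put
$$x_\pm=x+\Sigma^{1/2}\Big(\pm sv+\big(C's^3-\tfrac12s^2\,v^\top Hv\big)w\Big).$$
If $C'$ is large and $s$ is small, then $g(x_\pm)\ge\eta$ by (4). Hence
$$I_*\le\tfrac12\big(J(x_+)+J(x_-)\big)\le I_*+\tfrac12s^2(1-v^\top Kv)+Cs^3,$$
and so $v^\top Kv\le1+Cs$. For $x\in\mathcal M$, letting $\epsilon\to0$ gives $\kappa_i(x)\le1$.

*Part 3.* Denote the maximum by $J_R(x)$. These functions are continuous and nonnegative, and they increase to $J$. For large $R$, we have $J_R=J$ on $U$, where part 1 gives the claim.

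Remove the interior of $U$ from the closed convex hull of the range of $\phi$. The remaining set is compact, and it is covered by the increasing open sets
$$\{J_R>I_*\}\cup\{g<\eta-1/R\}.$$
One value of $R$ therefore suffices. The claim is clear where $J_R>I_*$. Where $g<\eta-1/R$, we have $J_R(x)\ge0\ge I_*-RI_*d(x)$. ∎
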